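\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\Fb}{\bar F}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Rea}{\operatorname{Re}}

\begin{document}
\title{Ageing in urn-based shock models:\\ a sharp criterion for large urns, and undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an urn-based shock model each shock is a draw from a reinforced urn, and the system fails at the first draw $\nu$ of a default ball. We study $\nu$ for all balanced urns with nonnegative integer reinforcement in which each nonfatal color reinforces itself.

For large initial compositions, in which every nonfatal color has at least a fixed share of the nonfatal balls, we determine when the failure rate is increasing and when it is decreasing, up to a bounded number of default balls.

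We then show that no effective criterion exists. For one fixed reinforcement matrix, with many colors, no algorithm decides from the initial composition whether $\nu$ is IFR. The same holds for IFRA, NBU, DMRL and the dual classes. In particular, it is undecidable whether the running-in phase ever ends.

Finally, the exponents $\kappa$ which occur in $P\{\nu>n\}=\rho^n n^{-\kappa+o(1)}$ for these models are exactly the limits of computable sequences of rationals.
\end{abstract}

\section{Introduction}

An extreme shock model describes a system which receives a sequence of random shocks and breaks down when one of them exceeds a critical threshold. One wants to know the law of the index $\nu$ of the fatal shock, and above all how the system ages. This is expressed by the survival function and the failure rate,
$$\Fb_n=P\{\nu>n\},\qquad \lambda_n=P\{\nu=n+1\mid \nu>n\},\qquad n\ge0 .$$
A falling rate means that the system is running in, and a rising rate that it is wearing out. Deducing the type of ageing from the shock mechanism has been a central task of the theory since Esary, Marshall and Proschan (1973).

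The threshold is constant in Gut and H\"usler (1999), and harmful shocks lower it in Gut and H\"usler (2005). Cirillo and H\"usler (2010b) add strengthening shocks, which raise it, in order to describe running-in. In a parallel line of work the moving threshold is replaced by a reinforced urn, with one color for each kind of shock and one for default (Cirillo and H\"usler, 2009; see also 2010a). Cirillo and H\"usler (2010b) propose a four-color urn for running-in, study the moments of its composition, and point out that many other urns could be used. They leave open what lifetimes such urns produce, and how ageing can be read from the reinforcement rule.

We treat these questions for balanced urns with nonnegative integer reinforcement in which each nonfatal color reinforces itself. There are three results.
\begin{enumerate}
\item Suppose that the initial number of nonfatal balls is large and that each nonfatal color has at least a fixed share of them. Then one function $\Lambda$, given by a differential equation, governs the sign of $\lambda_{n+1}-\lambda_n$ for all $n\ge0$. Its infimum and supremum locate the boundaries of increasing and decreasing failure rate to within a bounded number of default balls (Theorem \ref{crit}).
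\item These boundaries need not be computable. For one fixed reinforcement matrix, membership in each of the ageing classes listed in Section \ref{model} is an undecidable property of the initial composition (Theorem \ref{omega} and Corollary \ref{undec}).
\item The survival function always has the form $\rho^n n^{O(1)}$ with a computable $\rho$. The possible exponents of the polynomial factor are exactly the limits of computable sequences of rationals, and the exponent can also fail to exist (Theorem \ref{expo}).
\end{enumerate}
The urns constructed for the last two results have very many colors and are not triangular.

Much is known about the composition of an urn; see Janson (2024) for the triangular case. Waiting times for a color in the classical P\'olya urn are discussed by Henze and Holmes (2019). The closest result on survival that we know is due to Iba (2026). It gives asymptotics of the form $\rho^nn^{-\kappa}$ for asymptotically homogeneous killed chains, including an urn confined to finitely many states, with $\kappa$ expressed by Perron eigenvectors. Theorem \ref{expo} shows that no computable formula of this kind exists for the first draw of a color.

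Our starting point is the correspondence between balanced urns and differential systems of Flajolet, Dumas and Puyhaubert (2006), in the Lotka--Volterra form of Brenig et al.\ (2018). Undecidability is known for polynomial differential equations (Denef and Lipshitz, 1989; Gra\c{c}a, Campagnolo and Buescu, 2008), for replicator dynamics (Andrade, Frongillo and Piliouras, 2023), for polynomial recurrences (Moosbrugger, 2026) and for nonlinear Hawkes processes (Baeumer and Kresin, 2026). We know of no earlier result of this type for linear P\'olya urns or for ageing classes. The results on differential equations do not transfer directly. The survival probabilities come from the Taylor coefficients of a solution, not from its values, and monotone ageing depends on the sign of every second difference of their logarithms. The uniform estimate in Theorem \ref{crit} supplies the missing step. Describing the range of an invariant by a computability condition, as in Theorem \ref{expo}, follows the example of Hochman and Meyerovitch (2010).

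Section 2 defines the model. In Section 3 we give the exact distribution of $\nu$ and prove the ageing criterion. Section 4 contains the results on computability, and Section 5 some closing remarks.

\section{Urn-based shock models with a moving threshold}\label{model}

There are $d$ nonfatal colors $1,\dots,d$ and one default color. The reinforcement rule consists of an integer $d\times d$ matrix $R$, with rows $R_i$, and an integer $\theta$. We assume throughout that
\begin{equation}\label{ass}
R_{ij}\ge0,\qquad R_{ii}\ge1,\qquad \sum_j R_{ij}\le\theta\qquad\text{for all } i,j .
\end{equation}
Initially the urn holds $a_i\ge1$ balls of color $i$ and $c_0\ge1$ default balls. At each shock a ball is drawn uniformly. If it is a default ball, the system fails. If it has color $i$, it is returned together with $R_{ij}$ balls of color $j$, for each $j$, and $\theta-\sum_jR_{ij}$ default balls. We write $(a,c_0)$ for the initial composition and put
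$$|a|=\sum_i a_i,\qquad \tau=\frac{|a|+c_0}{\theta}.$$
After $n$ nonfatal shocks there are $\theta(n+\tau)$ balls.

This is an extreme shock model with independent shocks, uniform on $[0,1]$. Indeed, divide $[0,1]$ into intervals proportional to the current numbers of balls, with the default interval on top. The threshold is then the proportion of nonfatal balls. A shock of type $i$ raises it if $\sum_jR_{ij}/\theta$ is above its current value, and lowers it if this ratio is below.

The urn of Cirillo and H\"usler (2009) is the case $R=\mathrm{diag}(\theta,\delta)$. In the four-color urn of Cirillo and H\"usler (2010b), a safe draw and a strengthening draw each add $\theta$ balls to these two colors together. Merging the two colors therefore leaves $\nu$ unchanged and gives the same $R$.

We recall the ageing classes. The lifetime $\nu$ is IFR if $\lambda_n$ is nondecreasing, IFRA if $\Fb_n^{1/n}$ is nonincreasing, NBU if $\Fb_{m+n}\le\Fb_m\Fb_n$ for all $m,n$, and DMRL if $E(\nu-n\mid\nu>n)$ is nonincreasing. Thus NBU says that no period of running-in ever improves the chance of surviving a mission. It is standard that
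$$\text{IFR}\subset\text{IFRA}\subset\text{NBU},\qquad \text{IFR}\subset\text{DMRL}.$$
Reversing the inequalities gives the dual classes DFR, DFRA, NWU and IMRL, with the same inclusions. The bathtub class BT consists of the laws for which $\lambda_n$ is first nonincreasing and then nondecreasing, monotone rates being included. Its dual is the upside-down bathtub class UBT.

\section{The distribution of $\nu$}

\subsection{The exact distribution}

Let $u=(u_1,\dots,u_d)$ solve
\begin{equation}\label{LV}
u_i'=u_i\sum_jR_{ij}u_j,\qquad u_i(0)=1,
\end{equation}
on its maximal interval $[0,T)$, and define
$$L(z)=\int_0^z\sum_i a_iu_i(v)\,dv,\qquad \Lambda(z)=\frac{L'(z)^2}{L''(z)},\qquad \rho=\frac1{\theta T}.$$
Let $h_n=h_n(a)$ be the number of ways to draw $n$ nonfatal balls in succession. Then $h_0=1$ and
\begin{equation}\label{rec}
h_{n+1}(a)=\sum_ia_i\,h_n(a+R_i).
\end{equation}
The generating function below is that of Flajolet et al.\ (2006), restricted to the histories without default.

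\begin{lem}\label{exact}
The time $T$ is finite, the $u_i$ are analytic in $|z|<T$ with nonnegative Taylor coefficients, and
\begin{equation}\label{typeI}
\frac1{\theta(T-z)}\le\sum_iu_i(z)\le\frac d{T-z},\qquad 0\le z<T .
\end{equation}
Moreover
\begin{equation}\label{law}
\Fb_n=\frac{h_n}{\theta^n\,\tau(\tau+1)\cdots(\tau+n-1)},\qquad \sum_{n\ge0}h_n\frac{z^n}{n!}=e^{L(z)}.
\end{equation}
\end{lem}

\begin{proof}
By (\ref{ass}), the sum $S=\sum_iu_i$ satisfies $S^2/d\le S'\le\theta S^2$. Hence $T<\infty$ and $1/S\to0$ at $T$. Integrating $(1/S)'$ from $z$ to $T$ gives (\ref{typeI}). The Taylor coefficients are nonnegative by (\ref{LV}), so Pringsheim's theorem gives analyticity in $|z|<T$.

The first formula in (\ref{law}) holds because draw $n+1$ is uniform among $\theta(n+\tau)$ balls. For the second, write $H_a=e^L$. Equation (\ref{LV}) says that $u_i=H_{R_i}$. Therefore $H_a'=\sum_ia_iH_{a+R_i}$, and the derivatives of $H_a$ at $0$ satisfy (\ref{rec}).
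\end{proof}

\subsection{The asymptotic distribution and the failure rate}

In this subsection we fix $\varepsilon>0$, write $N=|a|$, and assume that
\begin{equation}\label{share}
a_i\ge\varepsilon N\qquad\text{for all } i .
\end{equation}
The positive constants $c,C,N_0$, and those implied by $O$ and $\asymp$, depend only on $R,\theta,\varepsilon$ unless we say otherwise.

We move the singularity to $1$ by putting
$$U(\zeta)=Tu(T\zeta),\qquad \ell(\zeta)=L(T\zeta),\qquad G(\zeta)=e^{\ell(\zeta)}=\sum_ng_n\zeta^n .$$
Then $g_n=h_nT^n/n!$ and $\ell'=\sum_ia_iU_i$. The function $U$ solves the differential equation in (\ref{LV}) with $U_i(0)=T$, and satisfies (\ref{typeI}) with $1$ in place of $T$. The $k$th derivative of $U_i$ is a homogeneous polynomial of degree $k+1$ in $U$, and $U_i'\ge U_i^2$ on $[0,1)$. So for $0\le r<1$, $|\zeta|<1$ and $k\ge1$,
\begin{equation}\label{der}
\ell'(r)\asymp\frac N{1-r},\qquad \ell''(r)\asymp\frac N{(1-r)^2},\qquad |\ell^{(k)}(\zeta)|\le\frac{C_kN}{(1-|\zeta|)^k}.
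\end{equation}

We use the saddle point method in the manner of Hayman (1956). No expansion of $\ell$ at $1$ is available, because $(1-r)U(r)$ need not converge. The necessary decay of $G$ along circles has to come from the differential equation itself.

\begin{lem}\label{decay}
For $0<r<1$ and $|t|\le\pi$,
$$\frac{|G(re^{\ii t})|}{G(r)}\le\Big(1+\frac{rt^2}{(1-r)^2}\Big)^{-cN}.$$
\end{lem}

\begin{proof}
Fix $t\in(0,\pi]$. Write $I_i(\zeta)=\int_0^\zeta U_i=\sum_kI_{i,k}\zeta^k$ and
$$\Delta_i(r)=I_i(r)-\Rea I_i(re^{\ii t})=\sum_kI_{i,k}r^k(1-\cos kt),\qquad \Delta=\sum_i\Delta_i .$$
Each $\Delta_i$ is nonnegative and nondecreasing. The quotient in the lemma equals $\exp(-\sum_ia_i\Delta_i(r))$. By (\ref{share}) it suffices to show
\begin{equation}\label{goal}
\Delta(r)\ge c\log\big(1+rt^2/(1-r)^2\big).
\end{equation}
The term $k=1$ gives
\begin{equation}\label{first}
\Delta_i(r)\ge c\,rt^2,
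\end{equation}
which proves (\ref{goal}) for $r\le1/2$. For $r\ge1/2$, the inequalities $1-\cos x\ge x^2/2-x^4/24$ and $U_i'\ge U_i^2$ give
$$\Delta_i(r)\ge \frac{t^2U_i(r)^2}8-\frac{Ct^4}{(1-r)^4}.$$
Put $\eta=1/(2e^2d\theta)$. There is thus a constant $b\in(0,1)$ such that
\begin{equation}\label{local}
r\ge\tfrac12,\quad t\le b(1-r),\quad U_i(r)\ge\frac\eta{1-r}\quad\Longrightarrow\quad \Delta_i(r)\ge\frac{\eta^2t^2}{16(1-r)^2}.
\end{equation}
By (\ref{typeI}), the third condition always holds for some $i$. This proves (\ref{goal}) when $t\le b(1-r)$.

It remains to consider $r>r_0:=\max(1/2,\,1-t/b)$. Apply (\ref{local}) at $r_0$ if $r_0>1/2$, and (\ref{first}) otherwise, in which case $t\ge b/2$. We obtain a constant $\beta\in(0,1]$ such that $\Delta_i(r_0)\ge\beta$ whenever $U_i(r_0)\ge\eta/(1-r_0)$. In particular $\Delta(r_0)\ge\beta$.

Let $Y_i=\sum_jR_{ij}\Delta_j\ge\Delta_i$. Since $U_i=T\exp(\sum_jR_{ij}I_j)$, we have $|U_i(se^{\ii t})|=U_i(s)e^{-Y_i(s)}$. Hence
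$$\Delta_i'(s)=U_i(s)-\Rea\big(e^{\ii t}U_i(se^{\ii t})\big)\ge U_i(s)\big(1-e^{-Y_i(s)}\big).$$
Call $i$ active at $s\ge r_0$ if $Y_i(s)\ge\beta$. For an active color, $\Delta_i'\ge\beta U_i/2$. We show that the inactive colors contribute little. Put
$$J(s)=\int_{r_0}^s\ \sum_{j\text{ inactive at }v}U_j(v)\,dv .$$
If $i$ is inactive at $s$, then $\Delta_i(r_0)<\beta$, so $U_i(r_0)<\eta/(1-r_0)$. Separating active and inactive colors under the integral, we also find
$$\log\frac{U_i(s)}{U_i(r_0)}=\int_{r_0}^s\sum_jR_{ij}U_j\le\frac2\beta Y_i(s)+\theta J(s)\le2+\theta J(s).$$
Thus $J'\le d\eta e^{2+\theta J}/(1-r_0)$ almost everywhere. Integration gives $1-e^{-\theta J}\le d\theta\eta e^2=1/2$, that is, $\theta J\le\log2$. Consequently, by (\ref{typeI}),
$$\Delta(r)\ge\beta+\frac\beta2\Big(\int_{r_0}^r\sum_iU_i-J(r)\Big)\ge\frac\beta2+\frac\beta{2\theta}\log\frac{1-r_0}{1-r}.$$
Since $t\le2\pi(1-r_0)$, this implies (\ref{goal}).
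\end{proof}

For $n\ge0$ let $z_n\in[0,T)$ be the unique solution of
$$z_nL'(z_n)=n,$$
and put $r=r_n=z_n/T$ and $\sigma^2=r\ell'(r)+r^2\ell''(r)$. By (\ref{der}), for $n\ge1$,
\begin{equation}\label{sizes}
r\asymp\frac n{n+N},\qquad 1-r\asymp\frac N{n+N},\qquad \sigma^2\asymp\frac{Nr}{(1-r)^2}.
\end{equation}
For $\psi$ analytic in the unit disc define $\av\psi_n=[\zeta^n](\psi G)/g_n$, where $[\zeta^n]$ extracts the coefficient of $\zeta^n$. We use the local variable $w=(\zeta-r)/(1-r)$.

\begin{lem}\label{saddle}
For $N\ge N_0$ and all $n\ge1$ we have $g_n\asymp G(r)/(\sigma r^n)$. If $0\le k\le4$ and $|\psi|\le M(|w|^k+|w|^{k+2})$ on the circle $|\zeta|=r$, then $\av\psi_n=O(MN^{-k/2})$.
\end{lem}

\begin{proof}
Let $K(x)=e^{-\ii nx/\sigma}G(re^{\ii x/\sigma})/G(r)$. Cauchy's formula gives
$$\mathcal I:=\int_{-\pi\sigma}^{\pi\sigma}K(x)\,dx=\frac{2\pi\sigma g_nr^n}{G(r)},\qquad \av\psi_n=\frac1{\mathcal I}\int_{-\pi\sigma}^{\pi\sigma}\psi(re^{\ii x/\sigma})K(x)\,dx .$$
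By Lemma \ref{decay} and (\ref{sizes}), $|K(x)|\le(1+cx^2/N)^{-cN}$. This bound decreases in $N$, so for $N\ge N_0$
\begin{equation}\label{dom}
|K(x)|\le C(1+x^2)^{-4}.
\end{equation}
Hence $\mathcal I\le C$. On the circle, $|w|\le r|x|/(\sigma(1-r))\le C|x|N^{-1/2}$. Both claims therefore follow once we know that $\mathcal I\ge c$ for large $N$.

If this were false, there would be a sequence of pairs $(a,n)$ with $N\to\infty$ and $\mathcal I\to0$. We may assume that $n\to\infty$ or that $n$ is constant. Note that $\sigma^2\ge n$.

If $n\to\infty$, then $Nr\to\infty$ by (\ref{sizes}). Since $(r\,d/dr)^3\ell\le CNr/(1-r)^3$, Taylor's formula gives
$$K(x)=\exp\big\{-x^2/2+O(|x|^3(Nr)^{-1/2})\big\}.$$
By (\ref{dom}) and dominated convergence, $\mathcal I\to\sqrt{2\pi}$.

If $n$ is constant, use $g_n\ge\ell'(0)^n/n!$, $r\ell'(0)\asymp n$ and $\ell(r)\le r\ell'(r)=n$. These keep $\mathcal I$ away from $0$. Both cases are contradictory.
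\end{proof}

\begin{thm}\label{crit}
Assume (\ref{ass}) and let $\varepsilon>0$. There are constants $C$ and $N_0$, depending only on $R,\theta,\varepsilon$, such that the following holds whenever $|a|\ge N_0$, $\min_ia_i\ge\varepsilon|a|$ and $c_0\ge1$.

i) For every $n\ge0$,
\begin{equation}\label{main}
\frac{1-\lambda_{n+1}}{1-\lambda_n}=\frac{1+(n+\Lambda_n)^{-1}}{1+(n+\tau)^{-1}},\qquad\text{where }\Lambda_n>0,\quad|\Lambda_n-\Lambda(z_n)|\le C .
\end{equation}
In particular, $\lambda_{n+1}-\lambda_n$ has the sign of $\Lambda_n-\tau$.

ii) The lifetime is IFR if $\tau<\inf\Lambda-C$, and is not IFR if $\tau>\inf\Lambda+C$. It is DFR if $\tau>\sup\Lambda+C$, and is not DFR if $\tau<\sup\Lambda-C$. The extrema are taken over $[0,T)$.

iii) Let $\Phi(s)=(T-z)L'(z)$ at $z=T(1-e^{-s})$. For fixed $(a,c_0)$, as $n\to\infty$,
\begin{equation}\label{tail}
\log\frac{\Fb_n}{\rho^n}=\int_0^{\log n}\big(\Phi(s)-\tau\big)\,ds+O(1),
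\end{equation}
where the implied constant may depend on $(a,c_0)$.
\end{thm}

\begin{proof}
i) We begin with an exact identity. Put $\varphi=(1-\zeta)\ell'$ and $\varphi^*=(1-\zeta)\varphi'$. Then
$$(1-\zeta)G'=\varphi G,\qquad (1-\zeta)(\varphi G)'=(\varphi^*+\varphi^2)G .$$
Let $\mu_n=(n+1)g_{n+1}/g_n$. Comparing coefficients of $\zeta^n$ gives $\mu_n=n+\av\varphi_n$ and
$$\mu_n\big(\av\varphi_{n+1}-\av\varphi_n\big)=\av{\varphi^*}_n+\av{\varphi^2}_n-\av\varphi_n^2=:V_n .$$
Together with (\ref{law}), this yields
\begin{equation}\label{ident}
1-\lambda_n=\frac{\rho\,\mu_n}{n+\tau},\qquad \frac{\mu_{n+1}}{\mu_n}=1+\frac{\mu_n+V_n}{\mu_n^2}.
\end{equation}

We now estimate $\mu_n$ and $V_n$ to within $O(1)$. Let $n\ge1$, drop the index of $\av\cdot$, and write $\psi_i$ for the coefficient of $w^i$ in the expansion of $\psi$ at $\zeta=r$. Let $\psi$ be one of the four functions
$$\varphi,\qquad\varphi^*,\qquad(\varphi-\varphi_0)^2/N,\qquad E=(1-r)(\zeta\ell'-n).$$
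By (\ref{der}), $|\psi|\le CN$ for $|w|\le1/2$, and $|\psi|\le CN(1+|w|)^2$ on $|\zeta|=r$. So $\psi_i=O(N)$ for $i\le4$. On the circle, the remainder after $k\le4$ Taylor terms is $O(N(|w|^k+|w|^{k+2}))$: use Cauchy's estimates for $|w|\le1/4$ and the second bound elsewhere. Lemma \ref{saddle} gives $\av{w^2}=O(N^{-1})$ and
\begin{equation}\label{taylor}
\av{w^j\psi}=\sum_{i<k}\psi_i\av{w^{i+j}}+O\big(N^{1-(j+k)/2}\big),\qquad j+k\le4 .
\end{equation}
Both $\varphi_0=(1-r)\ell'(r)$ and $\varphi_0+\varphi_1=(1-r)^2\ell''(r)$ are of order $N$. Also $\varphi^*_0=\varphi_1$, $E_0=0$ and $E_1=\varphi_0+r\varphi_1\asymp N$.

The relation $[\zeta^n]\,\zeta(w^jG)'=n[\zeta^n]\,w^jG$ gives $\av E=0$ and
$$\av{w^jE}=-j\,\av{(r+(1-r)w)\,w^{j-1}},\qquad j\ge1.$$
Insert (\ref{taylor}) with $(j,k)=(0,2)$, $(2,2)$ and $(1,3)$, in this order. We obtain
$$\av w=O(N^{-1}),\qquad \av{w^3}=O(N^{-2}),\qquad \av{w^2}=-\frac r{E_1}+O(N^{-2}).$$
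Using (\ref{taylor}) for the other three functions, we get
$$\av\varphi=\varphi_0+O(1),\quad \av{\varphi^*}=\varphi_1+O(1),\quad \av{(\varphi-\varphi_0)^2}=-\frac{r\varphi_1^2}{E_1}+O(1).$$
These three estimates also hold for $n=0$, where $r=0$ and $\av\psi=\psi(0)$. Since $n=r\varphi_0/(1-r)$, we conclude that $\mu_n=\mu+O(1)$ and $V_n=V+O(1)$, with
$$\mu=\frac{\varphi_0}{1-r}\ge cN,\qquad V=\varphi_1-\frac{r\varphi_1^2}{E_1}=\frac{\varphi_0\varphi_1}{E_1}.$$
Now $\mu+V=\mu(\varphi_0+\varphi_1)/E_1\asymp\mu$. So for large $N$ the function $\mu^2/(\mu+V)$ has bounded partial derivatives within distance $O(1)$ of $(\mu,V)$. Therefore
$$\frac{\mu_n^2}{\mu_n+V_n}=\frac{\varphi_0(\varphi_0+r\varphi_1)}{(1-r)(\varphi_0+\varphi_1)}+O(1)=n+\frac{\varphi_0^2}{\varphi_0+\varphi_1}+O(1).$$
The last fraction is $\Lambda(z_n)\asymp N$. Define $\Lambda_n$ by setting the left side equal to $n+\Lambda_n$. Then (\ref{main}) follows from (\ref{ident}).

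ii) By (\ref{der}), the derivative of $\Lambda(Tr)$ in $r$ is $O(N/(1-r))$, while that of $r\ell'(r)$ is at least $cN/(1-r)^2$. Hence $\Lambda$ varies by $O(1)$ on each interval $[z_n,z_{n+1}]$. So $\inf_n\Lambda_n=\inf\Lambda+O(1)$ and $\sup_n\Lambda_n=\sup\Lambda+O(1)$, and ii) follows from i).

iii) For fixed $a$, (\ref{sizes}) and (\ref{der}) give $\sigma\asymp n$, $r^n\asymp1$ and $\ell(r)=\ell(1-1/n)+O(1)$. By (\ref{law}) and Lemma \ref{saddle},
$$\Fb_n\asymp\rho^nn^{1-\tau}g_n\asymp\rho^nn^{-\tau}e^{\ell(1-1/n)}.$$
Finally, $\ell(1-1/n)=\int_0^{\log n}\Phi(s)\,ds$.
\end{proof}

We note for later use that, with a dot for $d/ds$,
\begin{equation}\label{LamPhi}
\Lambda\big(T(1-e^{-s})\big)=\frac{\Phi(s)^2}{\Phi(s)+\dot\Phi(s)} .
\end{equation}

Two examples show how the criterion is used. For the urns of Cirillo and H\"usler, $R=\mathrm{diag}(\theta,\delta)$ with $1\le\delta<\theta$, we have $\rho=1$ and
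$$\Lambda=\frac{(a_1+a_2x)^2}{\theta a_1+\delta a_2x^2},\qquad x=\frac{1-\theta z}{1-\delta z}.$$
This function decreases in $z$ to $a_1/\theta=\tau-(a_2+c_0)/\theta$. Under the assumptions of Theorem \ref{crit}, the failure rate may rise at first but always ends by falling. These urns have no final wear-out phase.

Running-in followed by wear-out is obtained with
$$R=\begin{pmatrix}1&0\\2&1\end{pmatrix},\qquad\theta=3,\qquad a=(M,2M),$$
where color $2$ is strengthening. Here $u_1=1/(1-z)$ and $u_2=u_1/(1-2z)$, so that
$$\Lambda=M\,\frac{(4-x)^2}{8-x^2},\qquad x=\frac{1-2z}{1-z}.$$
This function increases in $z$, with positive derivative, from $9M/7$ to $2M$. For large $M$ the lifetime is thus IFR if $c_0<6M/7-C$ and DFR if $c_0>3M+C$. For $c_0=2M$ the failure rate falls up to shock number $n^*-C$ and rises from $n^*+C$ on, where $n^*=(5+3\sqrt5)M/2$.

\section{A link to computability}

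In the examples $\inf\Lambda$ and $\sup\Lambda$ could be evaluated. We now show that in general this is impossible.

A sequence of rationals is computable if an algorithm produces its $k$th term from $k$. A real number is computable if an algorithm approximates it to any requested accuracy. There are increasing computable sequences of rationals whose limit in $(0,1)$ is not computable, for instance the halting probability of Chaitin (1975).

We use the theorem of Davis, Putnam, Robinson and Matiyasevich (see Davis, 1973): every computably enumerable set of tuples of positive integers is the projection of the set of positive integer zeros of a polynomial with integer coefficients.

\subsection{An urn that follows a computable sequence}

Call a finite family of real functions on $[0,\infty)$ a \emph{rational system} if their values at $0$ are rational and the derivative of each is a polynomial, with rational coefficients, in the members of the family.

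The next proof detects integer zeros by means of sines, an idea of Richardson (1968). For the removal of the constant $\pi$ from such constructions, compare Laczkovich (2003).

\begin{lem}\label{track}
Let $(q_k)_{k\ge1}$ be a computable sequence of rationals in $(0,1)$ with $q_{k+1}-q_k\to0$. There is a rational system containing functions $y$ and $\omega$ such that $y(0)=0$, $0<y'<1$, $y(t)\to\infty$, $0<\omega<1$, $|\omega'|<1$, and
$$\lim_{t\to\infty}\big(\omega(t)-q_{\lfloor y(t)\rfloor+1}\big)=0,\qquad \omega(t)\le\sup_kq_k+\frac{C_1}{2+y(t)}\quad(t\ge0)$$
for some constant $C_1>0$.
\end{lem}

\begin{proof}
Choose an integer polynomial $D$ in $l\ge3$ variables such that, for positive integers $n_1,n_2,n_3$, we have $q_{n_1}=n_2/(n_2+n_3)$ if and only if $D(n_1,\dots,n_l)=0$ for some positive integers $n_4,\dots,n_l$. For real $x_0$ and $x_1,\dots,x_l\ge1/3$ put $X=1+x_1+\dots+x_l$, $Q=x_2/(x_2+x_3)$ and
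$$\Psi=4(x_0-3)^2+K^2X^{2\deg D+4}\Big(D(x_1,\dots,x_l)^2+\sin^2x_0+\sum_{i=1}^l\sin^2(x_0x_i)\Big),$$
where $K$ is a large integer. We claim that
\begin{equation}\label{detect}
\Psi\le3\quad\Longrightarrow\quad |x_1-k|\le1\ \text{ and }\ |Q-q_k|\le1/X\ \text{ for some }k\ge1 .
\end{equation}
Indeed, let $\epsilon=2/(KX^{\deg D+2})$. If $\Psi\le3$, then $D$ and all the sines are at most $\epsilon$ in modulus, and $|x_0-\pi|<\pi/2$. So $|x_0-\pi|\le2\epsilon$ and $|\sin\pi x_i|\le2\epsilon X$. Each $x_i$ is thus within $\epsilon X\le2/(KX)$ of an integer $n_i$, which is positive if $K\ge7$. By the mean value theorem,
$$|D(n_1,\dots,n_l)|\le\epsilon+C_DX^{\deg D}\,\epsilon X<1$$
for large $K$, where $C_D$ depends only on $D$. Hence $D(n_1,\dots,n_l)=0$, and (\ref{detect}) holds with $k=n_1$.

We let a quasi-periodic motion search for the zeros. Take distinct primes $\varpi_1,\dots,\varpi_l$ and set
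$$x_0(t)=2-2\cos t,\qquad x_i(t)=\frac1{1+\cos(\sqrt{\varpi_i}\,t)+e^{-t}}\quad(1\le i\le l).$$
With $\Theta=\Psi+(x_1-y)^2$ and $W=1/(1+e^{t(\Theta-2)})$, define $y$ and $\omega$ by
$$y'=W,\qquad \omega'=W\,(Q-\omega),\qquad y(0)=0,\quad\omega(0)=\tfrac12 .$$
Since $W$ and $Q$ lie in $(0,1)$, the solution is global, and $0<y'<1$, $0<\omega<1$, $|\omega'|<1$. A rational system is formed by
\begin{gather*}
t,\quad e^{-t},\quad\cos t,\quad\sin t,\quad\cos(\sqrt{\varpi_i}\,t),\quad\frac{\sin(\sqrt{\varpi_i}\,t)}{\sqrt{\varpi_i}},\quad x_i,\quad\frac1{x_2+x_3},\\
\sin x_0,\quad\cos x_0,\quad\sin(x_0x_i),\quad\cos(x_0x_i),\quad y,\quad\omega,\quad W .
\end{gather*}
To see this, note that $x_0(0)=0$, $W(0)=1/2$ and $W'=-W(1-W)\,(t(\Theta-2))'$.

Suppose that $y$ had a finite limit $y_\infty$. Take a positive integer zero of $D$ with $n_1=\lfloor y_\infty\rfloor+1$. At $x=(\pi,n_1,\dots,n_l)$ and $y=y_\infty$ we have $\Theta\le4(\pi-3)^2+1<2$. There are angles $\alpha_i$ with $2-2\cos\alpha_0=\pi$ and $1/(1+\cos\alpha_i)=n_i$ for $i\ge1$. The frequencies $1,\sqrt{\varpi_1},\dots,\sqrt{\varpi_l}$ are linearly independent over $\mathbb Q$. By the Kronecker--Weyl theorem, the phases spend an infinite time in every neighborhood of $(\alpha_0,\dots,\alpha_l)$ modulo $2\pi$. So $W\ge1/2$ on a set of infinite measure, a contradiction. Hence $y\to\infty$.

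Now use $y$ as the independent variable. Then $d\omega/dy=Q-\omega$, so
$$\omega=\tfrac12e^{-y}+\int_0^ye^{v-y}Q(v)\,dv .$$
Call a value $v$ of $y$ bad if $\Theta>3$ at the corresponding time $t$. There $W\le e^{-t}$, and always $t\ge v$. So the bad values above any level $v_*$ have measure at most $e^{-v_*}$. If $v$ is not bad, then $|x_1-v|\le2$, and (\ref{detect}) gives an index $k(v)$ with $|k(v)-v|\le3$ and $|Q(v)-q_{k(v)}|\le3/(1+v)$. For bad $v$ put $k(v)=\lfloor v\rfloor+1$. It follows that
$$\omega=\int_{y/2}^ye^{v-y}q_{k(v)}\,dv+O\Big(\frac1{1+y}\Big).$$
This gives the upper bound for $\omega$. It also gives the limit, because on the range of integration $|q_{k(v)}-q_{\lfloor y\rfloor+1}|\le(y-v+4)\sup_{k\ge y/2-3}|q_{k+1}-q_k|$.
\end{proof}

Next we turn this system into an urn. Passing to Lotka--Volterra form by taking monomials as new variables is a classical device; see Brenig et al.\ (2018) and the references there. We use Bernstein polynomials. Their sum is $1$, which lets us make the matrix positive and keep $T$ explicit.

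\begin{lem}\label{urn}
Let $y,\omega$ be as in Lemma \ref{track} and put $\chi=1/(2+y)$. There is a smooth increasing bijection $s\mapsto t(s)$ of $[0,\infty)$ such that, as functions of $s$,
\begin{equation}\label{slow}
|\dot\omega|\le\chi/4,\qquad|\dot\chi|\le\chi/4,\qquad s\,\dot\omega(s)\to0,
\end{equation}
and such that the following holds. Let $f$ be a linear combination of $1,\omega,\chi$ with integer coefficients. Then there is a rule $(R,\theta)$ satisfying (\ref{ass}), with all $R_{ij}\ge1$ and $\rho=1/2$, which admits for every large integer $m$ two initial compositions $(a^\pm,c^\pm)$ with
$$\Phi(s)=m\pm f(s),\qquad\tau=m,\qquad c^\pm>\theta .$$
As $m\to\infty$, we have $|a^\pm|\to\infty$, and $a^\pm/|a^\pm|$ tends to a vector with positive entries.
\end{lem}

\begin{proof}
For each member $\xi$ of the rational system form the two functions $1/(2+\xi^2\pm\xi)$. Then $\xi$ is half the difference of their reciprocals. List all these functions, together with $\omega$ and $\chi$, as $v_1,\dots,v_K$. They take values in $(0,1)$ and are rational at $0$. Each $v_j'$ is a Laurent polynomial in $v_1,\dots,v_K$ over $\mathbb Q$. Choose $M\ge1$ so large that, with
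$$\Pi=\prod_{j=1}^Kv_j^M(1-v_j),$$
every $\Pi\,v_j'/(v_j(1-v_j))$ is a polynomial. For a rational $\gamma\in(0,1/4]$ define $v_0(s)$ and $t(s)$ by
$$\dot v_0=-\gamma v_0^2(1-v_0),\quad v_0(0)=\tfrac12,\qquad \dot t=\gamma v_0\Pi,\quad t(0)=0 .$$
Then $2+\gamma s/2\le1/v_0\le2+\gamma s$. Since $\Pi$ is bounded below on bounded $t$-intervals, $t(s)\to\infty$. Since $\Pi\le\chi$, both $|\dot\omega|$ and $|\dot\chi|$ are at most $\gamma v_0\chi$. As $\chi\to0$, this proves (\ref{slow}).

In the new time, $\dot v_j=\gamma v_j(1-v_j)Q_j(v)$ for $0\le j\le K$. The $Q_j$ are polynomials over $\mathbb Q$ which do not depend on $\gamma$. Let $M'$ exceed all their degrees and put
$$p_k=\prod_{j=0}^K\binom{M'}{k_j}v_j^{k_j}(1-v_j)^{M'-k_j},\qquad k\in\{0,\dots,M'\}^{K+1}.$$
These functions are positive and sum to $1$. As polynomials in $v$, they form a basis over $\mathbb Q$ of the polynomials of degree at most $M'$ in each variable. Now
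$$\dot p_k/p_k=\gamma\sum_j(k_j-M'v_j)\,Q_j(v)$$
is such a polynomial, and so is $f$. After numbering the indices $k$ as $1,\dots,d$, we therefore have
$$\dot p_i=p_i\sum_jA_{ij}p_j,\qquad f=\sum_ib_ip_i,$$
with rational $A_{ij}$, $b_i$ and $p_i(0)$. The matrix $A$ is proportional to $\gamma$, and we fix $\gamma$ so that all $|A_{ij}|<1$.

Choose a positive integer $B$ for which all the numbers $Bp_i(0)$, $Bp_i(0)b_i$ and
$$R_{ij}=B(1+A_{ij})\,p_j(0)$$
are integers, and let $\theta=2B$. Then $R_{ij}\ge1$ and (\ref{ass}) holds. The solution of (\ref{LV}) is
$$u_i(z)=e^s\,\frac{p_i(s)}{p_i(0)},\qquad s=-\log(1-Bz).$$
Indeed, $\sum_jp_j=1$ gives $u_i'/u_i=Be^s\sum_j(1+A_{ij})p_j=\sum_jR_{ij}u_j$. Thus $T=1/B$ and $\rho=1/2$. Finally put
$$a_i^\pm=Bp_i(0)(m\pm b_i),\qquad c^\pm=B(m\mp f(0)).$$
For large $m$ these are positive integers and $c^\pm>\theta$. They give $|a^\pm|+c^\pm=2Bm$ and $\Phi=\sum_i(m\pm b_i)p_i=m\pm f$. Moreover $a^\pm/|a^\pm|\to p(0)$.
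\end{proof}

\subsection{Ageing is undecidable}

\begin{thm}\label{omega}
Let $\Omega\in(0,1)$ be the limit of an increasing computable sequence of rationals. There are a rule $(R,\theta)$ satisfying (\ref{ass}), compositions $(a^\pm,c^\pm)$ with $c^\pm>\theta$, and constants $C,N_0$, such that the following holds for all integers $N\ge N_0$ and $0\le k\le N$.

i) Start from $(Na^+,\,Nc^++\theta k)$. If $k\ge N\Omega+C$, then $\lambda_n$ is strictly decreasing for all $n\ge0$. If $k\le N\Omega-C$, then $\lambda_1<\lambda_0$, but $\lambda_n$ is eventually strictly increasing.

ii) Start from $(Na^-,\,Nc^--\theta k)$. If $k\ge N\Omega+C$, then $\lambda_n$ is strictly increasing for all $n\ge0$. If $k\le N\Omega-C$, then $\lambda_1>\lambda_0$, but $\lambda_n$ is eventually strictly decreasing.

iii) As $n\to\infty$, with the upper sign in i) and the lower sign in ii),
$$\Fb_n=2^{-n}\,n^{\pm(N\Omega-k)+o(1)} .$$
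\end{thm}

\begin{proof}
We may assume that the sequence lies in $(0,1)$. Apply Lemmas \ref{track} and \ref{urn} to it, so that $\omega\to\Omega$ and $\omega\le\Omega+C_1\chi$. Take $f=\omega-J\chi$ with an integer $J\ge2C_1+9$. Fix $m$ so large that the compositions $(a^\pm,c^\pm)$ exist and $|\dot f|\le(m\pm f)/2$.

Let $\Lambda^\pm(s)$ be the function (\ref{LamPhi}) for $a^\pm$, and put $\Gamma^\pm=\pm(\Lambda^\pm-m)$. Since $\Lambda^\pm-\Phi=-\Phi\dot\Phi/(\Phi+\dot\Phi)$, (\ref{slow}) gives
$$|\Gamma^\pm-f|\le2|\dot f|\le(1+J)\chi/2 .$$
By the choice of $J$, and because $\chi(0)=1/2$ and $\chi\to0$,
\begin{equation}\label{Gam}
\Gamma^\pm\le\Omega-4\chi<\Omega,\qquad\Gamma^\pm(0)<-1,\qquad\lim_{s\to\infty}\Gamma^\pm(s)=\Omega .
\end{equation}

Multiplying $a$ by $N$ multiplies $\Phi$ and $\Lambda$ by $N$. The compositions in i) and ii) have $\tau=Nm\pm k$. For large $N$, Theorem \ref{crit} applies with a fixed $\varepsilon$ and gives
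$$\pm(\Lambda_n-\tau)=N\,\Gamma^\pm(s_n)-k+O(1),\qquad s_n=-\log(1-z_n/T),$$
uniformly in $n,k,N$. Here $s_0=0$, and $s_n\to\infty$ as $n\to\infty$. Let $C-1$ bound the error term.

If $k\ge N\Omega+C$, the right side is negative for every $n$, by (\ref{Gam}). If $0\le k\le N\Omega-C$ and $N\ge C$, it is negative for $n=0$ and positive for all large $n$. This proves i) and ii). Part iii) follows from (\ref{tail}), since $\Phi-\tau=\pm(Nf-k)$ and $f\to\Omega$.
\end{proof}

\begin{cor}\label{undec}
There is a fixed rule $(R,\theta)$ satisfying (\ref{ass}) with the following properties.

i) For each of the classes IFR, IFRA, NBU, DMRL, BT, DFR, DFRA, NWU, IMRL and UBT, no algorithm decides from the initial composition whether $\nu$ belongs to that class.

ii) Let $n_*=\inf\{n:\lambda_{n+1}\ge\lambda_n\}$ be the length of the running-in phase. No computable function of the initial composition bounds $n_*$ on the compositions for which $n_*$ is finite.

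iii) Let the shocks arrive as a unit rate Poisson process independent of the urn, and let $T_\nu$ be the time of the fatal shock. Then i) holds for $T_\nu$ and the continuous-time classes IFR, IFRA, NBU, DFR, DFRA and NWU.
\end{cor}

\begin{proof}
Apply Theorem \ref{omega} with a noncomputable $\Omega$.

i) For the first five classes use the compositions of Theorem \ref{omega} ii). If $k\ge N\Omega+C$, then $\nu$ is IFR and belongs to all five. If $k\le N\Omega-C$, it belongs to none. Indeed, $\Fb_{2n}/\Fb_n^2=n^{N\Omega-k+o(1)}\to\infty$ excludes NBU, and hence IFRA and IFR. An eventually strictly decreasing failure rate makes the finite mean residual life eventually strictly increasing, which excludes DMRL. A rise followed by a fall excludes BT.

Suppose that membership in one of these classes were decidable. For each large $N$ we could then compute the least $k\in\{0,\dots,N\}$ for which $\nu$ belongs to it. This $k$ exists and satisfies $|k/N-\Omega|\le(C+1)/N$. An integer bound for $C$ and a starting value of $N$ can be built into the program, so $\Omega$ would be computable. The five dual classes are treated in the same way, using Theorem \ref{omega} i).

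ii) Each $\lambda_n$ is a rational number which can be calculated from (\ref{rec}) and (\ref{law}). A computable bound would therefore decide whether $n_*=\infty$. By Theorem \ref{omega} i), this would again compute $\Omega$.

iii) If $\nu$ is IFR, or DFR, then so is $T_\nu$ (Esary et al., 1973). Let $Z$ be Poisson with mean $t/2$. Theorem \ref{omega} iii) and the Poisson tail bounds give
$$P\{T_\nu>t\}=e^{-t/2}E\big[2^Z\Fb_Z\big]=e^{-t/2}\,t^{\pm(N\Omega-k)+o(1)} .$$
For $k\le N\Omega-C$, comparing the times $t$ and $2t$ excludes NWU in the case of the upper sign and NBU in the case of the lower sign. We conclude as in i).
\end{proof}

\subsection{The possible tail exponents}

For $n\ge2$ define $\kappa_n$ by $\Fb_n=\rho^nn^{-\kappa_n}$. The next result needs no assumption on the size of the initial composition.

\begin{thm}\label{expo}
i) In every model of Section \ref{model}, the sequence $\kappa_n$ is bounded and $\rho$ is computable.

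ii) A pair of reals equals $(\liminf\kappa_n,\limsup\kappa_n)$ for some such model if and only if it equals $(\liminf q_k,\limsup q_k)$ for some bounded computable sequence of rationals $(q_k)$. The model can always be chosen with $\rho=1/2$ and all $R_{ij}\ge1$.

In particular, a real $\kappa$ occurs in $\Fb_n=\rho^nn^{-\kappa+o(1)}$ if and only if it is the limit of a computable sequence of rationals.
\end{thm}

\begin{proof}
i) Take $M\ge\max_ia_i$ so large that Theorem \ref{crit} applies to $\bar a=(M,\dots,M)$. Since $\Phi$ is bounded, (\ref{tail}) and (\ref{law}) show that $\log(h_n(\bar a)T^n/n!)=O(\log n)$. By (\ref{rec}), $h_n(a)$ is nondecreasing in each $a_i$. Also $h_{n+1}(a)\ge h_n(a+e_i)$ for each unit vector $e_i$, because $a_i\ge1$ and $R_{ii}\ge1$. With $j=dM-|a|$ we get
$$h_{n-j}(\bar a)\le h_n(a)\le h_n(\bar a),\qquad n\ge j.$$
Hence $|\log\Fb_n-n\log\rho|\le C\log n$ for $n\ge2$, with $C$ depending on the model. So $\kappa_n$ is bounded. As $(\Fb_n)$ is a computable sequence of rationals, the same inequality allows us to compute $\rho$ to any accuracy.

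ii) By i), we can compute from $n$ a rational within $1/n$ of $\kappa_n$. This proves necessity.

Conversely, let $(q_k)$ be given. Insert $k$ equally spaced values between $q_k$ and $q_{k+1}$. This preserves computability and the lower and upper limits, so we may assume that $q_{k+1}-q_k\to0$. Take an integer $J>\sup_k|q_k|$. Apply Lemma \ref{track} to the sequence $(J+q_k)/(2J)$, and Lemma \ref{urn} with $f=J-2J\omega$. For large $m$, Theorem \ref{crit} applies to $(a^+,c^+)$, for which $\Phi-\tau=f$. By (\ref{slow}),
$$\frac1s\int_0^sf(v)\,dv=f(s)-\frac1s\int_0^sv\,\dot f(v)\,dv=f(s)+o(1).$$
So (\ref{tail}) and Lemma \ref{track} give
$$\kappa_n=-f(\log n)+o(1)=q_{\lfloor y_n\rfloor+1}+o(1),\qquad y_n=y(t(\log n)).$$
Since $y_n\to\infty$ and $y_{n+1}-y_n\to0$, the index $\lfloor y_n\rfloor+1$ runs through all large integers. Thus $(\kappa_n)$ and $(q_k)$ have the same lower and upper limits.
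\end{proof}

\section{Conclusion}

For a balanced self-reinforcing urn with a large initial composition, in which no nonfatal color is scarce, monotone ageing is determined up to a bounded number of default balls by one orbit of (\ref{LV}). When that orbit is explicit, the criterion is easy to apply. It shows, for example, that two nonfatal colors are enough for running-in followed by wear-out.

With more colors the orbit can follow any bounded computable sequence. As a result, a single reinforcement matrix makes ten classical ageing properties undecidable, and the tail exponents are restricted only by the requirement that they be limits of computable sequences. An effective theory of ageing for urn-based shock models must therefore be confined to special matrices. We have not tried to minimize the number of colors, and we do not know whether ageing is decidable for all triangular urns.

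\end{document}
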